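# When the Agent Learns the Principal: The Exact Price of a Regret Guarantee with Unobserved Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal who cannot observe an agent's rewards must infer them from the agent's choices, and must keep revising that inference if the agent is still learning. Each revision also tells a strategic agent something about what the principal is willing to pay. This paper determines the cost of that leak in the principal-agent bandit game of Dogan, Shen, and Aswani. Suppose the principal guarantees regret $T^\alpha$ against their class of learning agents, and faces a strategic agent who initially knows neither party's rewards. We prove that the least achievable information rent equals the value of a pricing game in which the agent first asks $K$ free questions about the principal's demand. Here $K=0$ for $\alpha>2/3$, and $K$ rises by one as $\alpha$ falls through each of $2/3,\ 4/7,\ 8/15,\dots$ The result holds for every number of arms and every prior with a density, and the optimal policy does not depend on the prior. We also show that the surplus per period which a principal with regret $R$ can retain is of order $\log(R/\sqrt T)/\log T$. Hence every policy with nearly optimal regret loses almost the entire surplus to one prior-free agent algorithm.

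## 1. Introduction

In a repeated principal-agent game with unobserved rewards, the principal posts an incentive for each arm of a multi-armed bandit and the agent selects an arm. Both collect random rewards with unknown means, and the principal never sees the agent's rewards. Dogan et al. (2023b) introduced the version in which the agent is also learning. They leave the agent's algorithm unrestricted, assume that its probability of a mistake decays roughly as $t^{-1/2}$, and give a regret bound of order nearly $T^{11/12}$. Subsequent work has concentrated on lowering this rate.

Section 4.2 of their paper raises a different concern. The agent can behave as though its rewards were different, and so collect an information rent. They note that the best such pretense relies on knowing the principal's rewards, and they argue that real agents know less and therefore obtain less. However, the agent's knowledge is not fixed, because the incentives it observes depend on the principal's rewards. This leaves two problems:

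*i)* how much rent an agent who starts with no knowledge can secure by learning the principal;

*ii)* how small the principal can make this rent while keeping its regret guarantee.

This paper solves both, with matching answers. A regret guarantee against learning agents obliges the principal to accommodate an agent whose behavior changes. A strategic agent can therefore state a demand, watch the response, and then withdraw the demand as an early mistake. We show that the regret exponent determines exactly how many times this can be done, and that a well-designed policy need concede nothing further.

### 1.1. A Motivating Application

Consider the energy contracts of Dogan et al. (2023b), in which a utility pays an aggregator for storage capacity. The aggregator may misjudge its costs at first, so the utility must reassess its payments from time to time. Each reassessment also lets the aggregator test a higher price. Our results say how many reassessments a given regret target requires, when to hold them, and what they are worth to the aggregator.

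### 1.2. Related Literature

#### 1.2.1. Principal-Agent Bandit Games

Dogan et al. (2023a) and Scheid et al. (2024a) obtain $\widetilde O(\sqrt T)$ regret when the agent knows its rewards. For learning agents, Scheid et al. (2024b) obtain $\widetilde O(T^{3/4})$ under a no-regret condition. Liu and Ratliff (2025) obtain $\widetilde O(\sqrt T)$ under a history-dependent form of the mistake condition. These bounds concern agents who do not manipulate. Positive results for strategic agents rest on discounting (Amin et al. 2013, Haghtalab et al. 2022) or a manipulation budget (Güçlü et al. 2026). Our strategic agent is patient and unconstrained. Our policy borrows the bisection on incentives, and the device of discarding rounds with refused offers, from Scheid et al. (2024a, b).

#### 1.2.2. Learning to Manipulate

Birmpas et al. (2021) show that an informed follower can hold a Stackelberg leader to the maximin value. Chen et al. (2023) show that an uninformed follower can learn the best manipulation if given an oracle for the leader's optimal commitments. Brown et al. (2023) simulate best-response queries to a no-regret learner with blocks of growing length, and our agent adapts this idea. Zhang et al. (2025) and Ananthakrishnan et al. (2024) prove impossibility results for uninformed manipulators. Okumura (2025) shows that standard no-regret algorithms expose their user's private information to rent extraction, and studies protection against it.

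These papers are the closest to ours. To our knowledge, none determines how many queries a given regret rate forces a learner to answer, or the resulting frontier between regret and rent.

#### 1.2.3. Batched Bandits

The exponents $2/3,4/7,8/15,\dots$ and the associated time grid come from batched bandits (Perchet et al. 2016, Gao et al. 2019), where the number of batches is an exogenous constraint. Our principal faces no such constraint. The same exponents appear as the points at which the least rent over all fully adaptive policies jumps.

### 1.3. Outline and Contributions

Section 2 presents the repeated game and a finite query game.

***Agent's probing algorithm.*** Section 3 converts any regret guarantee into a sequence of queries about the principal's rewards. The agent needs no knowledge of the policy beyond that guarantee.

***Principal's staged policy.*** Section 4 gives a policy that has low regret and reveals essentially one answer per stage.

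***Exact trade-off.*** Section 5 shows that these constructions match. Theorem 1 identifies the least rent at every regret exponent. Theorem 2 and Corollary 1 determine what the principal can retain. Theorem 3 extends the characterization to other guarantees against slow learners.

Section 6 concludes. All proofs are in the Appendix.

### 1.4. Mathematical Notation

The arms are $\mathcal A=\{1,\dots,n\}$, with $n\ge2$ fixed. We write $\mathbf e_a$ for a unit vector, $\|\cdot\|$ for the $\ell_\infty$ norm, and $x^+=\max(x,0)$. The largest and smallest entries of $\mathbf s$ are $\max\mathbf s$ and $\min\mathbf s$. Constants $C_n$ depend only on $n$. The horizon $T$ is taken sufficiently large in terms of $n$ and the constant $k$ below.

## 2. The Repeated Game and the Query Game

### 2.1. The Repeated Game with Unobserved Rewards

The mean rewards of the principal and the agent are $\boldsymbol\theta,\mathbf r\in[0,1]^n$. The principal commits to a possibly randomized policy. In round $t\le T$, it offers $\boldsymbol\pi_t\in[0,3]^n$, and the agent selects an arm $a_t$ and is paid $\pi_{t,a_t}$. The two parties then receive independent Bernoulli rewards with means $\theta_{a_t}$ and $r_{a_t}$. Each sees the offers, the chosen arms, and only its own rewards.

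For $\mathbf s\in[0,1]^n$, define
$$c_a(\mathbf s)=\max\mathbf s-s_a,\qquad V(\boldsymbol\theta,\mathbf s)=\max_a\big(\theta_a-c_a(\mathbf s)\big),\qquad \Delta_a(\mathbf s)=\max(\boldsymbol\theta+\mathbf s)-\theta_a-s_a .$$
Thus $c_a(\mathbf s)$ is the price of arm $a$ for an agent with rewards $\mathbf s$, and $V$ is the principal's oracle value. Note that $\theta_a-c_a(\mathbf s)=V-\Delta_a(\mathbf s)$ and $\min\boldsymbol\theta\le V\le1$. Both $c_a$ and $V$ are $2$-Lipschitz in $\mathbf s$.

A *mistake* is a round with $a_t\notin\arg\max_a(r_a+\pi_{t,a})$. The following is Assumption 2 of Dogan et al. (2023b).

**Assumption 1.** For a fixed $k\ge1$ and all $t\ge2$, the probability of a mistake in round $t$ is at most $k\sqrt{\log(2t)/t}$.

The principal's regret is $TV(\boldsymbol\theta,\mathbf r)-\mathbb E\sum_t(\theta_{a_t}-\pi_{t,a_t})$. We write $\mathrm{Reg}_T$ for its supremum over all $\boldsymbol\theta$, all $\mathbf r$, and all agent strategies that satisfy Assumption 1 against the policy.

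### 2.2. The Information Rent

A *strategic* agent may use any strategy. We measure the two payoffs per period by
$$\mathrm{Rent}=\frac1T\,\mathbb E\sum_t\big(r_{a_t}+\pi_{t,a_t}\big)-\max\mathbf r,\qquad \mathrm{Gain}=\frac1T\,\mathbb E\sum_t\big(\theta_{a_t}-\pi_{t,a_t}\big)-\min\boldsymbol\theta .$$
Each is measured from the level that the party can secure alone. Payments cancel in the sum, so
$$\mathrm{Rent}+\mathrm{Gain}\le S(\boldsymbol\theta,\mathbf r):=V(\boldsymbol\theta,\mathbf r)-\min\boldsymbol\theta. \tag{1}$$
We call $S$ the *surplus*.

A *prior* is a distribution $F$ on $[0,1]^n$ that has a density. The quantities $\mathrm{Rent}_F$ and $\mathrm{Gain}_F$ are averages over $\boldsymbol\theta\sim F$, for an agent who is not told $\boldsymbol\theta$. Our upper bounds on rent allow the agent to know $F$, $\mathbf r$, and the policy. The agents in our lower bounds know neither $\mathbf r$ nor the policy.

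### 2.3. The Query Game

The *answer* to a vector $\mathbf s\in[0,1]^n$ is the lowest-index maximizer $j(\mathbf s)$ of $\boldsymbol\theta+\mathbf s$. It is the arm that the principal would buy at prices $\mathbf c(\mathbf s)$.

A *$K$-plan* selects vectors $\mathbf s^1,\dots,\mathbf s^{K+1}$ in turn, each as a function of the preceding answers. The first $K$ are free queries, and the last is the agent's *demand*. After hearing the answer to its demand, the agent either trades at the demanded price or falls back on its own best arm. Define
$$W_K(\mathbf r)=\sup_{K\text{-plans}}\mathbb E_F\Big[\big(c_j(\mathbf s^{K+1})-c_j(\mathbf r)\big)^+\Big]\ \text{ with } j=j(\mathbf s^{K+1}),\qquad W_\infty(\mathbf r)=\mathbb E_F\,S(\boldsymbol\theta,\mathbf r).$$
So $W_0$ is the profit from a single price list. The values $W_K$ are nondecreasing in $K$ and $2$-Lipschitz in $\mathbf r$. They are at most $W_\infty$, because $c_j(\mathbf s)\le\theta_j-\min\boldsymbol\theta$ for $j=j(\mathbf s)$.

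## 3. The Agent's Probing Algorithm

### 3.1. Late Learners

The agent *imitates* $\mathbf s$ in round $t$ if it selects the lowest-index maximizer of $\mathbf s+\boldsymbol\pi_t$. Incentives are nonnegative, so in such a round
$$\pi_{t,a_t}\ge c_{a_t}(\mathbf s)\qquad\text{and}\qquad V(\boldsymbol\theta,\mathbf s)-(\theta_{a_t}-\pi_{t,a_t})\ge\Delta_{a_t}(\mathbf s)\ge0. \tag{2}$$

An *$M$-late learner* behaves arbitrarily for $M$ rounds and imitates its own reward vector afterwards. For a given policy, let $\rho(M)$ be the supremum of the expected regret in rounds $M+1,\dots,T$, over all instances and all $M$-late learners.

**Lemma 1.** *If $\mathrm{Reg}_T\le R$, then $\rho(M)\le R\sqrt M+M$ for $1\le M\le T$.*

A strategic agent chooses what to imitate after seeing the principal's behavior. The next lemma accounts for this adaptivity. Call arm $a$ an *$\eta$-answer* to $\mathbf s$ if $\Delta_a(\mathbf s)\le\eta$.

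**Lemma 2.** *Suppose that after round $M$ an agent selects $\mathbf s$ from a fixed finite set $Q$, based on its history, and imitates $\mathbf s$ until a stopping time. The expected number of these rounds in which $a_t$ is not an $\eta$-answer to $\mathbf s$ is at most $|Q|\rho(M)/\eta$.*

### 3.2. Simulating the Query Game

**Algorithm 1 (Probing).** The inputs are $K\ge0$, $\eta\in(0,1)$, a function $\bar\rho$, and a rule for Step 1. Set
$$\delta=\frac{\eta}{K+3},\qquad D=\frac{n^K}{\eta\delta},\qquad M_0=n\lceil n/\eta^2\rceil,\qquad M_i=M_{i-1}+\lceil D\bar\rho(M_{i-1})\rceil .$$

1. Cycle through the arms for $M_0$ rounds, ignoring incentives. From the sample means $\widehat{\mathbf r}$, select an estimate $\mathbf x\in[0,1]^n$ and a $K$-plan $P_{\mathbf x}$.
2. For $i=1,\dots,K+1$, imitate the plan's vector $\mathbf s^i$ in rounds $M_{i-1}+1,\dots,M_i$. Record as its answer $j_i$ the arm chosen in a uniformly random round of this block.
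3. If $c_{j_{K+1}}(\mathbf s^{K+1})>c_{j_{K+1}}(\mathbf x)$, keep imitating $\mathbf s^{K+1}$ until round $T$. Otherwise play a maximizer of $\mathbf x$ until round $T$.

Bounding $\|\cdot\|$ by the Euclidean norm gives $\mathbb E\|\widehat{\mathbf r}-\mathbf r\|\le\eta/2$.

The recorded answers are only approximate, so we score a demand $\mathbf s$ pessimistically:
$$v(\mathbf s)=\min_{j,j'}\ \big(c_{j'}(\mathbf s)-c_{j'}(\mathbf x)\big)\,\mathbb 1\{c_j(\mathbf s)>c_j(\mathbf x)\}\ \in[-1,1],$$
where $j$ and $j'$ range over the $\eta$-answers to $\mathbf s$. If $j$ is the only $\eta$-answer, then $v(\mathbf s)=(c_j(\mathbf s)-c_j(\mathbf x))^+$. Also $v(\mathbf x)=0$. Let $g(P;\boldsymbol\theta,\mathbf x)$ be the least score among the demands that plan $P$ can reach through $\eta$-answers.

**Proposition 1.** *If $\rho\le\bar\rho$ and $M_{K+1}\le\delta T$, then for all $\boldsymbol\theta$ and $\mathbf r$, Algorithm 1 obtains*
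$$\mathrm{Rent}\ge\mathbb E\big[g(P_{\mathbf x};\boldsymbol\theta,\mathbf x)-2\|\mathbf x-\mathbf r\|\big]-2\eta .$$

The number of probes that fit into the horizon depends on the principal's regret.

**Lemma 3.** *Let $R\ge\sqrt T$ and $\bar\rho(M)=R\sqrt M+M$. Then $M_{K+1}\le\delta T$ whenever*
$$(4DR)^{2-2^{-K}}M_0\le\delta T. \tag{3}$$

### 3.3. A Prior-Free Plan

With enough queries the agent needs no prior. It finds the arm with the highest total reward, finds the principal's worst arm, and charges nearly the whole difference between them.

**Proposition 2.** *Let $\ell\ge1$ and $\eta=2^{-\ell}$. For each $\mathbf x$ there is an $(n+\ell)$-plan $P_{\mathbf x}$ such that $g(P_{\mathbf x};\boldsymbol\theta,\mathbf x)\ge S(\boldsymbol\theta,\mathbf x)-(n+5)\eta$ for all $\boldsymbol\theta$. In particular, $W_K\to W_\infty$.*

## 4. The Principal's Staged Incentive Policy

### 4.1. The Policy

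In each stage the policy elicits the agent's prices before it makes any offer that depends on its own rewards. It then holds those prices fixed until the stage ends.

**Algorithm 2 (Staged incentives).** The input is a grid $1\le t_1<\dots<t_{B+1}=T$. Set $m=\lceil T^{1/3}\rceil$, $h=\lceil\log_2T\rceil$, and $\zeta=T^{-1/8}$. Offer nothing in the first $t_1$ rounds. Stage $b=1,\dots,B$ occupies rounds $t_b+1,\dots,t_{b+1}$ and runs the following steps from scratch until its time is up.

1. *Sample.* For each arm $a$ in turn, offer $2\mathbf e_a$ for $2m$ rounds. Let $\widehat\theta_a$ be the mean reward in the first $m$ of these rounds in which $a$ is chosen. If some arm has fewer than $m$ such rounds, *abandon* the stage and offer nothing until it ends.
2. *Elicit.* For each arm $a$, start from the interval $[0,1]$ and bisect $h$ times. At midpoint $p$, offer $p\mathbf e_a$; keep the lower half if $a$ is chosen and the upper half otherwise. Let $u_a$ be the final left endpoint, and set $s_a=1-u_a$.
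3. *Trade.* Form the shortlist $J=\{a:\widehat\theta_a+s_a\ge\max(\widehat{\boldsymbol\theta}+\mathbf s)-2\zeta\}$ and run the bandit algorithm MOSS on $J$ with horizon $T$. When it requests arm $a$, offer $(c_a(\mathbf s)+2/T)\mathbf e_a$ until $a$ is chosen. Then return $(X+s_a)/2$ to it, where $X$ is the principal's reward in that round.

We use one fact about MOSS. With at most $n$ arms and i.i.d. rewards in $[0,1]$, its expected sum of suboptimality gaps over $T$ steps is at most $49\sqrt{nT}$ (Audibert and Bubeck 2009).

### 4.2. Regret Bound

Define
$$\alpha_K=\frac1{2-2^{-K}},\qquad\text{so that }\ \alpha_0=1,\ \alpha_1=\tfrac23,\ \alpha_2=\tfrac47,\ \alpha_3=\tfrac8{15},\ \dots$$
The *standard grid* with $B$ stages is $t_b=\lceil T^{\alpha_B(2-2^{1-b})}\rceil$. Its last stage begins after round $t_B=\lceil T^{2-2\alpha_B}\rceil$.

**Proposition 3.** *If the agent's mistake probabilities are bounded by a nonincreasing sequence $(q_t)$, the regret of Algorithm 2 is at most*
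$$C_n\Big(t_1+\sum_{t\le T}q_t+B\sqrt T+\log T\sum_{b=1}^Bt_{b+1}\,q_{t_b+1}\Big).$$
*On the standard grid, $\mathrm{Reg}_T\le C_nkB\,T^{\alpha_B}\log^{3/2}T$.*

### 4.3. Bounds Against a Strategic Agent

Let $\omega_F(z)$ be the supremum over $\mathbf s$ of the $F$-probability that $\mathbf s$ has two distinct $z$-answers. That event has Lebesgue measure at most $n^2z$, so $\omega_F(z)\to0$ as $z\to0$. Put
$$\xi_T=\frac{t_B+n(2m+h)+B+1}{T}+n^B\omega_F(4\zeta).$$

**Proposition 4.** *Against Algorithm 2, every agent strategy satisfies $\mathrm{Rent}_F\le W_{B-1}(\mathbf r)+2\xi_T$. If the density of $F$ is at most $\Phi$, then also*
$$\mathrm{Gain}_F\ge\frac{(\mathrm{Rent}_F^+)^2}{4n\Phi\,2^{B-1}}-4\xi_T .$$

## 5. The Trade-off Between Regret and Rent

### 5.1. The Least Information Rent

**Theorem 1 (Exact Trade-off).** *Let $\alpha\in(1/2,1)$, and let $K$ satisfy $\alpha_{K+1}\le\alpha<\alpha_K$.*

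*(a) For each prior $F$ and each $\varepsilon>0$, there is an agent algorithm, depending only on $(F,\alpha,\varepsilon,T)$, with the following property. Against any sequence of policies with $\mathrm{Reg}_T\le T^{\alpha+o(1)}$, for all large $T$ and all $\mathbf r$,*
$$\mathrm{Rent}_F\ge W_K(\mathbf r)-\varepsilon .$$

*(b) Algorithm 2 on the standard grid with $K+1$ stages has $\mathrm{Reg}_T=O(T^\alpha\log^{3/2}T)$. For each prior $F$, uniformly over $\mathbf r$ and all agent strategies,*
$$\mathrm{Rent}_F\le W_K(\mathbf r)+o(1).$$

Lowering the regret exponent from $11/12$ to $2/3$ therefore costs no rent. Each threshold crossed after that gives the agent one more query. The agent's initial ignorance of its own rewards has no effect on the limit.

### 5.2. What the Principal Retains

For $\sqrt T\log^5T\le R\le T$, put
$$\lambda=\frac{\log(R/\sqrt T)}{\log T}.$$

**Theorem 2 (Finite-Horizon Bounds).**

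*(a) There is an agent algorithm, depending only on $(n,T,R)$, such that for every policy with $\mathrm{Reg}_T\le R$ and all $\boldsymbol\theta,\mathbf r$,*
$$\mathrm{Rent}\ge S(\boldsymbol\theta,\mathbf r)-C_n\lambda\qquad\text{and}\qquad\mathrm{Gain}\le C_n\lambda .$$

*(b) There is a policy with $\mathrm{Reg}_T\le R$, depending only on $(n,T,R)$, such that for each prior with density at most $\Phi$, uniformly over $R$, $\mathbf r$, and all agent strategies,*
$$\mathrm{Gain}_F\ge\frac{\lambda\,(\mathrm{Rent}_F^+)^2}{4n\Phi}-o(1/\log T).$$

Now fix $F$ and $\mathbf r$. A *best response* is a strategy that maximizes $\mathrm{Rent}_F$; one exists by backward induction. Let $\mathrm{Gain}^*_T(R)$ be the supremum of $\mathrm{Gain}_F$ over policies with $\mathrm{Reg}_T\le R$ when the agent best responds. Ties among best responses may be broken in any way.

**Corollary 1 (Price of a Regret Guarantee).**

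*(i) If $\alpha_{K+1}<\alpha<\alpha_K$, then $\mathrm{Gain}^*_T(T^\alpha)\to W_\infty(\mathbf r)-W_K(\mathbf r)$.*

*(ii) If $F$ has a bounded density and $W_\infty(\mathbf r)>0$, then $\mathrm{Gain}^*_T(R)=\Theta(\lambda)$, uniformly over $\sqrt T\log^5T\le R\le T$.*

The supremum allows policies tuned to $(F,\mathbf r)$, and the policy attaining (i) is of this kind. Thus the regret guarantee costs $W_K$ even to a principal who guesses the agent's rewards correctly.

**Remark 1.** Regret of order $\sqrt T$ is unavoidable, by the usual bandit lower bound. At $R=\sqrt T\log^cT$ with $c\ge5$, the principal retains only $\Theta(\log\log T/\log T)$ per period. Its average payoff then tends to the mean of its worst arm, which it could have secured by never offering an incentive.

### 5.3. Other Regret Guarantees

The characterization is not specific to Assumption 1. It depends only on how quickly the principal recovers from a late start. Let $f:[0,1]\to[1/2,1]$ be continuous and nondecreasing, with $f(\mu)\ge\mu$ and $f(0)<1$. A sequence of policies has *profile* $f$ if
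$$\rho(M)\le T^{f(\log M/\log T)+o(1)}\quad\text{uniformly in }1\le M\le T .$$
Set $\mu_0=0$, $\mu_{i+1}=f(\mu_i)$, and $K(f)=\sup\{K:\mu_{K+1}<1\}$.

**Theorem 3.** *Fix $\varepsilon>0$.*

*(a) Suppose $K=K(f)$ is finite. For each prior $F$, one agent algorithm obtains $\mathrm{Rent}_F\ge W_K(\mathbf r)-\varepsilon$ against every sequence with profile $f$, for large $T$ and all $\mathbf r$. Conversely, one sequence with profile $f$ holds every agent to $W_K(\mathbf r)+o(1)$ for every prior.*

*(b) Suppose $K(f)=\infty$. One agent algorithm obtains $\mathrm{Rent}\ge S(\boldsymbol\theta,\mathbf r)-\varepsilon$ against every sequence with profile $f$, for large $T$ and all $\boldsymbol\theta,\mathbf r$.*

For example, a corruption-robust guarantee $\widetilde O(T^\alpha+M)$ for an unknown burn-in $M$ gives $f(\mu)=\max(\alpha,\mu)$. It concedes the entire surplus, however close $\alpha$ is to $1$.

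**Remark 2 (Scope).** Assumption 1 bounds unconditional probabilities. If the bound is instead imposed conditionally on every history, with $k$ known, then long burn-ins are excluded and our lower bounds do not apply. In particular, we make no claim about the algorithm of Liu and Ratliff (2025).

If $k$ is unknown and the policy must have regret at most $kR$ for every $k\ge1$, then Theorems 1 and 2 hold for the conditional assumption as well. Indeed, an $M$-late learner satisfies it with $k=\sqrt M$, which gives Lemma 1. Algorithm 2 does not use $k$, and its regret bound is linear in $k$.

**Remark 3.** Dogan et al. (2023b) charge the principal for all posted incentives. Theorem 1 also holds under that convention. It can only increase regret, and the proof of Proposition 3 already charges every offer in full.

### 5.4. A Worked Example

Let $n=2$ and $r_1=r_2$, and take a prior under which $\theta_2-\theta_1$ is uniform on $[0,1]$. A query tests whether this difference exceeds a threshold, so a $K$-plan ends in one of at most $N=2^K$ prices for arm 2.

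These prices cut $[0,1]$ into at most $N+1$ intervals. On an interval of length $x$ the agent forgoes at least $x^2/2$, so it forgoes at least $1/(2N+2)$ in total. Bisection over the prices $i/(N+1)$ attains this bound. Hence $W_\infty=1/2$ and $W_K/W_\infty=2^K/(2^K+1)$.

| Regret exponent $\alpha$ | Free queries | Least share of surplus conceded |
|---|---|---|
| $[2/3,\,1)$ | 0 | $1/2$ |
| $[4/7,\,2/3)$ | 1 | $2/3$ |
| $[8/15,\,4/7)$ | 2 | $4/5$ |
| $[16/31,\,8/15)$ | 3 | $8/9$ |
| $1/2$ | unbounded | $1$ |

## 6. Conclusions and Outlook

An agent's ignorance protects the principal only to the extent that the incentive policy preserves it. Against the learning agents of Dogan et al. (2023b), the strongest protection available to any policy with a polynomial regret rate is compatible with regret $\widetilde O(T^{2/3})$. The protection erodes in discrete steps as the exponent falls, and it vanishes at $1/2$.

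Two questions remain open. Our constant in Theorem 2(a) is exponential in $n$, and the trade-off may differ when the number of arms grows with the horizon. It would also be useful to find the principal's best gain when it holds a nondegenerate prior on $\mathbf r$.

## Appendix. Proofs

### A.1. Results in Section 3

**Proof of Lemma 1.** Fix an instance and an $M$-late learner. Consider an agent who tosses a private coin before play. With probability $M^{-1/2}$ it follows the late learner. Otherwise it imitates its own reward vector from round 1.

Its mistake probability is at most $M^{-1/2}\le t^{-1/2}$ for $t\le M$, and is zero afterwards. Since $k\ge1$ and $\log(2t)>1$ for $t\ge2$, it satisfies Assumption 1.

By (2), the regret against the second branch is nonnegative. The regret against the late learner is therefore at most $R\sqrt M$. Each of the first $M$ rounds contributes at least $-1$, so the remaining rounds contribute at most $R\sqrt M+M$. ∎

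**Proof of Lemma 2.** For each $\mathbf s\in Q$, define an $M$-late learner with reward vector $\mathbf s$. It copies the given agent for $M$ rounds, simulating that agent's rewards with private randomness, and then imitates $\mathbf s$.

The principal does not observe the agent's rewards. We can therefore couple the two games so that they agree for $M$ rounds and, on the event that the given agent selects $\mathbf s$, until the stopping time.

By (2), the late learner's game satisfies $\mathbb E\sum_{t>M}\Delta_{a_t}(\mathbf s)\le\rho(M)$, and all terms are nonnegative. The expected number of rounds after $M$ with $\Delta_{a_t}(\mathbf s)>\eta$ in that game is thus at most $\rho(M)/\eta$. Summing over $\mathbf s\in Q$ proves the claim. ∎

**Proof of Proposition 1.** The arms in Step 1 are fixed in advance, so the agent's rewards in that step are independent of the principal's information at time $M_0$. Condition on these rewards. This fixes $\mathbf x$ and the plan, and each $\mathbf s^i$ then takes at most $n^K$ values.

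By Lemma 2, the expected number of rounds in block $i$ whose arm is not an $\eta$-answer is at most
$$n^K\rho(M_{i-1})/\eta\le\delta(M_i-M_{i-1}).$$
Hence $j_i$ fails to be an $\eta$-answer with probability at most $\delta$. For $i=K+1$, the same bound also covers the rounds of Step 3 in which the agent keeps imitating.

Call round $t>M_{K+1}$ *good* if all recorded answers are $\eta$-answers, and either the agent has stopped imitating or $a_t$ is an $\eta$-answer to $\mathbf s^{K+1}$. The expected fraction of all $T$ rounds that are not good is at most $\delta+(K+1)\delta+\delta=\eta$.

The rent in round $t$ is $\pi_{t,a_t}-c_{a_t}(\mathbf r)\ge\pi_{t,a_t}-c_{a_t}(\mathbf x)-2\|\mathbf x-\mathbf r\|$. There are three cases.

- In a good round with imitation, (2) gives $\pi_{t,a_t}-c_{a_t}(\mathbf x)\ge v(\mathbf s^{K+1})\ge g$, by taking $j=j_{K+1}$ and $j'=a_t$.
- In a good round without imitation, $c_{a_t}(\mathbf x)=0$ and $g\le v(\mathbf s^{K+1})\le0$, so the same inequality holds.
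- In any other round, the rent is at least $-1\ge g-2$.

Averaging over rounds and then over $\mathbf x$ completes the proof. ∎

**Proof of Lemma 3.** Put $Y_i=(4DR)^{2-2^{1-i}}M_0$. This sequence increases from $Y_0=M_0$, and (3) says that $Y_{K+1}\le\delta T$. Let $i\le K+1$ and suppose $M_{i-1}\le Y_{i-1}$. Then $M_{i-1}\le T\le R^2$, so $M_{i-1}\le R\sqrt{M_{i-1}}$. Therefore
$$M_i\le(2D+2)R\sqrt{M_{i-1}}\le4DR\sqrt{Y_{i-1}}\le Y_i .$$
The claim follows by induction. ∎

**Proof of Proposition 2.** The plan has four steps. We analyze it along an arbitrary sequence of $\eta$-answers.

*Best arm (one query).* Ask $\mathbf x$, and call the answer $j$. Then $\theta_j-c_j(\mathbf x)\ge V(\boldsymbol\theta,\mathbf x)-\eta$.

*Worst arm ($n-1$ queries).* Start with $i=1$. For $b=2,\dots,n$, ask $\mathbf e_i+\mathbf e_b$, and replace $i$ by $b$ if the answer is $i$. The answer $i$ implies $\theta_b\le\theta_i+\eta$. The answer $b$ implies $\theta_i\le\theta_b+\eta$. Any other answer implies $\theta_i\le\eta$. In each case the retained arm has mean at most $\min(\theta_i,\theta_b)+\eta$. At the end, $\theta_i\le\min\boldsymbol\theta+(n-1)\eta$. Writing $d=\theta_j-\theta_i$, we obtain
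$$d-c_j(\mathbf x)\ge S(\boldsymbol\theta,\mathbf x)-n\eta. \tag{4}$$

*Price ($\ell$ queries).* If $i=j$, ask arbitrary queries and set $u=0$. Otherwise put $\mathbf s(p)=\mathbf e_i+(1-p)\mathbf e_j$, so that $c_j(\mathbf s(p))=p$. The answer $j$ to $\mathbf s(p)$ implies $d\ge p-\eta$. Every arm $a\ne j$ has $\theta_a+s_a(p)\le\theta_i+1$, so any other answer implies $d\le p+\eta$.

Bisect $[0,1]$ for $\ell$ steps, keeping the upper half exactly when the answer at the midpoint is $j$. Let $u$ be the final left endpoint. In all cases $d\le u+2\eta$, and if $u>0$ then $d\ge u-\eta$.

*Demand.* If $u\ge3\eta$, demand $\mathbf s(p)$ with $p=u-3\eta$. Then $d\ge p+2\eta$, so $j$ is the only $\eta$-answer. The score is $(p-c_j(\mathbf x))^+\ge d-5\eta-c_j(\mathbf x)$. If $u<3\eta$, demand $\mathbf x$. Then $d\le5\eta$, and the score is $0\ge d-5\eta-c_j(\mathbf x)$.

Combining these bounds with (4) gives the bound on $g$. Exact answers are $\eta$-answers, so taking $\mathbf x=\mathbf r$ also gives $W_{n+\ell}\ge W_\infty-(n+5)2^{-\ell}$. ∎

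### A.2. Results in Section 4

We generate the rewards that the principal uses from independent i.i.d. sequences, one for each stage, each arm, and each of Steps 1 and 3. Then $\widehat{\boldsymbol\theta}$ is defined in every stage, even an abandoned one. Hoeffding's inequality gives
$$\mathbb P(\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|>\zeta)\le2ne^{-2m\zeta^2}\le1/T. \tag{5}$$
When $\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|\le\zeta$, the shortlist $J$ contains $j(\mathbf s)$ and consists of $4\zeta$-answers to $\mathbf s$.

**Proof of Proposition 3.** The total offer in any round is at most $2$, so each round has regret at most $3$.

Call stage $b$ *successful* if it is not abandoned, the agent makes no mistake in Step 2, and $\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|\le\zeta$. Abandonment requires more than $m$ mistakes in $2nm$ rounds. By Markov's inequality, this has probability at most $2nq_{t_b+1}$. Using (5) and a union bound, stage $b$ is unsuccessful with probability at most $n(h+2)q_{t_b+1}+1/T$.

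Consider a successful stage. Without a mistake, accepting $p\mathbf e_a$ implies $p\ge c_a(\mathbf r)$, and refusing it implies $p\le c_a(\mathbf r)$. Thus $u_a\le c_a(\mathbf r)\le u_a+1/T$. In particular $\min_au_a=0$, and so $c_a(\mathbf s)=u_a$.

It follows that every offer in Step 3 strictly exceeds the true price, so every refusal is a mistake. It also follows that $V(\boldsymbol\theta,\mathbf s)\ge V(\boldsymbol\theta,\mathbf r)$, so an accepted offer for arm $a$ has regret at most $\Delta_a(\mathbf s)+2/T$.

The accepted offers form an initial segment of a $T$-step run of MOSS on fresh reward sequences. Gaps are nonnegative, so we may bound this segment by the whole run. Success is determined before Step 3, and it implies $j(\mathbf s)\in J$. The expected sum of $\Delta_a(\mathbf s)$ over accepted offers is therefore at most $98\sqrt{nT}$.

Altogether, the regret is at most
$$3t_1+3\sum_tq_t+2+\sum_{b=1}^B\Big[3n(2m+h)+98\sqrt{nT}+3t_{b+1}\big(n(h+2)q_{t_b+1}+1/T\big)\Big].$$
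This proves the first bound.

On the standard grid, $t_1\le2T^{\alpha_B}$ and $t_{b+1}\le2T^{\alpha_B}\sqrt{t_b}$. Under Assumption 1 we may take $q_t=k\sqrt{\log(2T)/t}$. Substituting these gives the second bound. ∎

**Proof of Proposition 4.** Fix the agent's private randomness and its reward sequences, which are independent of $\boldsymbol\theta$ and of the principal's rewards. The agent is then deterministic.

Consider an *ideal* policy that uses the shortlist $\{j(\mathbf s)\}$ in Step 3. Offers in Steps 1 and 2, and the decision to abandon, depend only on the agent's choices. In the ideal game, the vector $\mathbf s^b$ elicited in stage $b$ is therefore a function of the answers $j(\mathbf s^1),\dots,j(\mathbf s^{b-1})$. If a stage does not reach Step 3, we assign it an arbitrary vector and ignore the answer. This defines a $(B-1)$-plan containing at most $n^B$ vectors.

Let $\mathcal E$ be the event that every vector of this plan has a unique $4\zeta$-answer and that $\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|\le\zeta$ in every stage. By (5), $\mathbb P(\mathcal E^c)\le n^B\omega_F(4\zeta)+B/T$. On $\mathcal E$, induction over the stages shows that the real and ideal games coincide.

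Call round $t$ *regular* if $\mathcal E$ holds and $t>t_B+n(2m+h)$. The expected fraction of irregular rounds is at most $\xi_T-1/T$. Write $\mathbf s=\mathbf s^B$ for the plan's demand and $j=j(\mathbf s)$. In a regular round the principal offers either nothing or $(c_j(\mathbf s)+2/T)\mathbf e_j$.

*Rent.* The rent in a regular round is at most $(c_j(\mathbf s)-c_j(\mathbf r))^++2/T$. In any round it is at most $2$. Taking expectations proves the first claim.

*Gain.* Let $y=\theta_j-c_j(\mathbf s)-\min\boldsymbol\theta$, which is nonnegative. For $z\in[0,1]$, let $E_z$ be the event that $c_j(\mathbf s)>0$ and $y\le z$. We claim that
$$F(E_z)\le n\Phi\,2^{B-1}z. \tag{6}$$

Fix an arm $a$ and all coordinates of $\boldsymbol\theta$ except $\theta_a$. Each query then has at most two possible answers, namely $a$ and the best of the other arms. So $\mathbf s$ takes at most $2^{B-1}$ values as $\theta_a$ varies. On $E_z\cap\{j=a\}$ we have $\theta_a>\min\boldsymbol\theta$, and therefore
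$$0\le\theta_a-c_a(\mathbf s)-\min_{a'\ne a}\theta_{a'}\le z .$$
This confines $\theta_a$ to at most $2^{B-1}$ intervals of length $z$. Integrating over the other coordinates and summing over $a$ proves (6).

In every regular round, the round's gain and rent satisfy
$$\mathrm{gain}_t\ge z\cdot\mathrm{rent}_t-z\mathbb 1_{E_z}-4/T .$$
If no payment is made, this holds because $\mathrm{rent}_t\le0\le\mathrm{gain}_t$. If the offer is accepted, then $\mathrm{gain}_t=y-2/T$ and $\mathrm{rent}_t\le\mathbb 1\{c_j(\mathbf s)>0\}+2/T$. The inequality then follows from $y\ge z\mathbb 1\{c_j(\mathbf s)>0\}-z\mathbb 1_{E_z}$.

In irregular rounds, $\mathrm{gain}_t-z\cdot\mathrm{rent}_t\ge-4$. Averaging over rounds and over all randomness, including the agent's, gives
$$\mathrm{Gain}_F\ge z\,\mathrm{Rent}_F-n\Phi\,2^{B-1}z^2-4\xi_T .$$
Take $z=\mathrm{Rent}_F^+/(n\Phi\,2^B)$, which lies in $[0,1]$ because $\Phi\ge1$ and $\mathrm{Rent}_F\le2$. ∎

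### A.3. Results in Section 5

**Proof of Theorem 1.** *(a)* We prove the bound with $11\varepsilon$ in place of $\varepsilon$. Take a finite $\varepsilon$-net of $[0,1]^n$. For each net point $\mathbf x$, choose a $K$-plan $P_{\mathbf x}$ whose value at $\mathbf x$ is at least $W_K(\mathbf x)-\varepsilon$.

These plans contain finitely many vectors. We can therefore choose $\eta\le\varepsilon$ so that, with $F$-probability at least $1-\varepsilon$, each of these vectors has a unique $\eta$-answer. Then
$$\mathbb E_F\,g(P_{\mathbf x};\boldsymbol\theta,\mathbf x)\ge W_K(\mathbf x)-3\varepsilon .$$

Choose $\alpha'\in(\alpha,\alpha_K)$ and put $R=T^{\alpha'}$. Run Algorithm 1 with $\bar\rho(M)=R\sqrt M+M$, taking $\mathbf x$ to be the net point nearest to $\widehat{\mathbf r}$. For large $T$, Lemma 1 gives $\rho\le\bar\rho$. Condition (3) also holds for large $T$, because $\alpha'(2-2^{-K})<1$ and $D,M_0,\delta$ do not depend on $T$.

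The estimate $\mathbf x$ is independent of $\boldsymbol\theta$, and $\mathbb E\|\mathbf x-\mathbf r\|\le3\varepsilon/2$. Lemma 3, Proposition 1, and the Lipschitz property of $W_K$ give
$$\mathrm{Rent}_F\ge W_K(\mathbf r)-3\varepsilon-4\,\mathbb E\|\mathbf x-\mathbf r\|-2\eta\ge W_K(\mathbf r)-11\varepsilon .$$

*(b)* With $B=K+1$, Proposition 3 gives the regret bound, since $\alpha_B\le\alpha$. Moreover $t_B=o(T)$, so $\xi_T\to0$. Proposition 4 gives the bound on rent. ∎

**Proof of Theorem 2.** Write $L=R/\sqrt T=T^\lambda$. Then $L\ge\log^5T$ and $1/\log T\le\lambda\le1/2$.

*(a)* For an integer $\ell\ge1$, run Algorithm 1 with $\eta=2^{-\ell}$, $K=n+\ell$, $\bar\rho(M)=R\sqrt M+M$, $\mathbf x=\widehat{\mathbf r}$, and the plans of Proposition 2.

The left side of (3) is at most $(4DL)^2M_0T^{1-2^{-K-1}}$. From the definitions, $\log(16D^2M_0/\delta)\le A_n\ell$ for a constant $A_n$ depending only on $n$. So (3) holds if
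$$2\log L+A_n\ell\le2^{-n-\ell-1}\log T. \tag{7}$$

Put $\gamma_n=2^{-n-1}/(2+A_n)$ and $\ell=\lfloor\log_2(\gamma_n/\lambda)\rfloor$. If $\ell<1$, then $\lambda>\gamma_n/2$. In that case the claim holds for any agent once $C_n\ge4/\gamma_n$, since $\mathrm{Rent}\ge-1$ and $S\le1$.

Otherwise $\ell\le\log_2\log T\le\log L$. The left side of (7) is then at most $(2+A_n)\lambda\log T$, and (7) follows from $2^{-\ell}\ge\lambda/\gamma_n$. Lemmas 1 and 3 and Propositions 1 and 2 now give
$$\mathrm{Rent}\ge S(\boldsymbol\theta,\mathbf r)-(n+5)\eta-4\,\mathbb E\|\widehat{\mathbf r}-\mathbf r\|-2\eta\ge S(\boldsymbol\theta,\mathbf r)-(n+9)\eta .$$
Finally, $\eta<2\lambda/\gamma_n$. The bound on the gain follows from (1).

*(b)* Use the standard grid, with $B\ge1$ defined by $2^{-B}\le\lambda<2^{1-B}$. Then $B=O(\log\log T)$. The identity $2\alpha_B-1=\alpha_B2^{-B}$ gives
$$\lambda/4\le2\alpha_B-1\le\lambda .$$
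Before rounding, consecutive grid points have ratio at least $T^{2\alpha_B-1}\ge L^{1/4}$, so the grid is strictly increasing.

By Proposition 3, $\mathrm{Reg}_T\le C_nkB\sqrt{TL}\,\log^{3/2}T$. This is at most $R$ for large $T$, because $\sqrt L\ge\log^{5/2}T$.

Next, $t_B/T\le2L^{-1/4}\le2\log^{-5/4}T$ and $n^B\omega_F(4\zeta)\le4\Phi n^{B+2}T^{-1/8}$. Since $n^B$ is polylogarithmic in $T$, we have $\xi_T=o(1/\log T)$. Proposition 4 and $2^{B-1}<1/\lambda$ complete the proof. ∎

**Proof of Corollary 1.** A best response earns at least the rent of Algorithm 1. Both upper bounds therefore follow from (1), together with Theorems 1(a) and 2(a).

*Lower bound in (ii).* Let $C_n$ be the constant of Theorem 2(a), and put $\lambda'=\min\{\lambda,W_\infty/(2C_n)\}$. Use the policy of Theorem 2(b) for $R'=T^{1/2+\lambda'}\le R$, which is in the permitted range for large $T$. By Theorem 2(a), a best response has rent at least $W_\infty/2$. Hence
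$$\mathrm{Gain}_F\ge\frac{\lambda'W_\infty^2}{16n\Phi}-o(1/\log T)=\Omega(\lambda).$$

*Lower bound in (i).* Fix $\varepsilon\in(0,1)$. We take the policy of Theorem 1(b) and add a buyout to its last stage.

Let $H$ list the pairs $(\mathbf s^b,j_b)$ from the earlier stages that reached Step 3, where $j_b$ is the first arm offered in that step. Define
$$w(H)=\sup_{\mathbf s}\ \mathbb E_F\Big[\big(c_{j(\mathbf s)}(\mathbf s)-c_{j(\mathbf s)}(\mathbf r)\big)^+\ \Big|\ j(\mathbf s^b)=j_b\text{ for all pairs in }H\Big]\in[0,1],$$
with $w(H)=0$ if the conditioning event is null.

Let $Z$ indicate that the agent refuses the first offer $2\mathbf e_1$ of the last stage. If $Z=0$, the stage proceeds as before. If $Z=1$, the principal completes Step 1. Unless the stage is abandoned, it then picks a maximizer $a$ of $\widehat{\boldsymbol\theta}+\mathbf r$ and offers $(c_a(\mathbf r)+w(H)+\varepsilon)\mathbf e_a$ in every remaining round.

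Whatever the agent's true rewards are, $Z=1$ is a mistake. Under Assumption 1, the modification therefore adds at most $4Tk\sqrt{\log(2T)/t_B}=O(T^{\alpha_{K+1}}\sqrt{\log T})$ to the regret bound. So $\mathrm{Reg}_T\le T^\alpha$ for large $T$.

Now consider any agent strategy. Let $Y\le Z$ be the fraction of all rounds in which a buyout offer is accepted. As in Proposition 4, we may pass to the ideal game at a cost of $o(1)$, uniformly over strategies. In that game, until the last stage's trading or buyout offers begin, the agent's information about $\boldsymbol\theta$ is exactly the conditioning event above. This has two consequences.

- We have $\mathbb E\,w(H)\le W_K(\mathbf r)$, since appending a nearly optimal demand to the first $K$ stages gives a $K$-plan.
- On $\{Z=0\}$, the agent's conditional expected rent per trading round is at most $w(H)+2/T$.

An accepted buyout gives rent $w(H)+\varepsilon$, and a refused one gives at most $0$. Therefore
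$$\mathrm{Rent}_F\le\mathbb E\big[(1-Z)w(H)+Y(w(H)+\varepsilon)\big]+o(1)\le\mathbb E\,w(H)+\varepsilon\,\mathbb EY+o(1).$$
The agent could instead keep its earlier behavior, trigger the buyout, and accept every later offer. This earns $\mathbb E\,w(H)+\varepsilon-o(1)$. Every best response must therefore have $\mathbb EY=1-o(1)$.

When $\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|\le\zeta$, an accepted buyout gives the principal a gain of at least $S(\boldsymbol\theta,\mathbf r)-2\zeta-w(H)-\varepsilon$. Hence $\mathrm{Gain}_F\ge W_\infty-W_K-\varepsilon-o(1)$. Since $\varepsilon$ is arbitrary, (i) follows. ∎

**Proof of Theorem 3.** *Lower bounds.* Let $K$ be any finite integer with $\mu_{K+1}<1$. By continuity of $f$, there is $\gamma>0$ such that the sequence $\nu_0=\gamma$, $\nu_{i+1}=f(\nu_i)+2\gamma$ stays below $1$ through index $K+1$.

Run Algorithm 1 with $\bar\rho(M)=T^{f(\log M/\log T)+\gamma}$. Then $\bar\rho(M)\ge M$, and $\rho\le\bar\rho$ for large $T$. Since $M_i\le(D+2)\bar\rho(M_{i-1})$ and $f$ is nondecreasing, induction gives $M_i\le T^{\nu_i}$ for large $T$. So $M_{K+1}\le\delta T$, and Proposition 1 applies.

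For (a), take $K=K(f)$ and use the plans from the proof of Theorem 1(a). For (b), choose $\ell\ge1$ with $(n+9)2^{-\ell}\le\varepsilon$, take $K=n+\ell$, and use Proposition 2 as in the proof of Theorem 2(a).

*Converse in (a).* Run Algorithm 2 with $B=K+1$ and $t_b=\lceil T^{\mu_b}\rceil$. Since $K(f)$ is finite, $\mu_1<\dots<\mu_{B+1}=1$. Thus $t_B=o(T)$, and Proposition 4 bounds the rent by $W_K(\mathbf r)+o(1)$.

It remains to check the profile. Put $\mu=\log M/\log T$, and apply Proposition 3 to an $M$-late learner with $q_t=\mathbb 1\{t\le M\}$. The first $M$ rounds have total regret at least $-M$, so
$$\rho(M)\le M+C_n\Big(t_1+M+B\sqrt T+\log T\sum_{b:\,t_b<M}t_{b+1}\Big).$$
If $t_b<M$, then $\mu_b\le\mu$, and so $t_{b+1}\le2T^{f(\mu)}$. The terms $t_1$, $M$, and $\sqrt T$ are also at most $2T^{f(\mu)}$. Hence $\rho(M)\le T^{f(\mu)+o(1)}$ uniformly in $M$. ∎
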